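# Strongly regularized adaptive DeePC follows the natural policy gradient despite closed-loop bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled Predictive Control (DeePC) is biased when it is trained on noisy closed-loop data, and existing remedies restore consistency of its predictor. This paper shows that consistency is not needed for good adaptive control. We study DeePC with a quadratic regularizer of weight $\lambda$, retrained at every step on a sliding window of its own data. The setting is unconstrained regulation of a linear plant with Gaussian noise of any level, using a dither and a stabilizing initial controller. If $\lambda$, the prediction horizon and the data window are large enough, then with high probability the loop remains stable for a time exponential in a power of the data window length, and the controller follows the natural gradient flow of the true cost. This holds for every past window length, even one below the plant lag. The cost approaches that of the equally dithered LQG controller up to $O(\lambda^{-2})$ and terms that decay exponentially in the horizon and the past window length. Two examples with exact covariances show that instrumental variable DeePC, and Closed-loop DeePC with too short a past window, can destabilize plants that the regularized scheme controls well.

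## 1. Introduction

DeePC (Coulson et al., 2019) uses the Fundamental Lemma of Willems et al. (2005) to replace the model in a predictive controller by a matrix of measured trajectories. An adaptive implementation refreshes this matrix during operation, so the controller is eventually trained on data that it generated itself.

In such data, inputs are correlated with earlier noise, which biases multi-step predictors (Ljung and McKelvey, 1996; Dinkla et al., 2023). Remedies use external instrumental variables (IVs) (Wang et al., 2023) or chained one-step predictors (Dong et al., 2008). Dinkla et al. (2024) unify these ideas in Closed-loop DeePC (CL-DeePC) and prove consistency for quasi-stationary, persistently exciting data and a growing past window. Their simulations also show cycles of good and poor performance for adaptive DeePC with the IVs of van Wingerden et al. (2022). Later online designs use one-step predictors as well (Chiuso et al., 2026).

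Regularized DeePC has a second source of bias, since its optimizer plans on favourable noise (Moffat et al., 2025; Sasfi et al., 2025). On a fixed data set, Moffat et al. find that two-norm regularization gives sluggish control for every weight that they test. Available stability guarantees require small noise (Berberich et al., 2021), or assume that the online data remain exciting (Berberich et al., 2022). These results do not determine what controller DeePC arrives at when it is continually retrained on noisy data, or whether the loop remains stable on the way.

This paper answers both questions for a large quadratic regularization weight. In that regime DeePC returns the controller that generated its data, corrected by a small natural gradient step. Under retraining these steps accumulate.

The underlying idea has a close predecessor in MUSMAR, a self-tuning regulator built on closed-loop multi-step regressions. Mosca et al. (1989) use the ODE method of Ljung (1977) to show that its possible convergence points approximate local minima of the cost, also under unmodelled dynamics. Here we find this behaviour in standard DeePC, and we prove stability and performance along the whole trajectory.

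Natural policy gradients are due to Kakade (2001) and were analysed for linear-quadratic control by Fazel et al. (2018). A similar link between regression and policy improvement underlies reward-weighted regression (Peters and Schaal, 2007). Zhao et al. (2025) and Bhole et al. (2026) design adaptive state feedback laws that take gradient or proximal steps explicitly. The controller studied here forms no gradient and measures no state.

All results concern unconstrained regulation with Gaussian noise, a dither and a stabilizing initial controller. The contributions are:

1. to show that retraining strongly regularized DeePC is, to first order, a natural gradient step on the true cost, for any plant order and any past window length;
2. to prove that, for a sufficiently large weight, horizon and data window, the fully adaptive loop remains stable and persistently excited and follows the natural gradient flow, with high probability over a long finite time span;
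3. to bound its distance from the LQG cost under the same conditions;
4. to give plants on which this scheme succeeds while retraining with exact covariances fails for DeePC with IVs, and for CL-DeePC with an equally short past window.

Section 2 sets up the problem. Section 3 analyses one retraining step and Section 4 the adaptive loop. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 System model

Consider a plant in innovation form,

$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k, \tag{1}$$

with $u_k\in\mathbb R^r$, $y_k\in\mathbb R^l$, and $\tilde A=A-KC$ Schur stable. The matrix $A$ may be unstable. Put $v_k=(u_k,y_k)\in\mathbb R^m$, where $m=r+l$, and $\tilde B=B-KD$. All signals are zero for $k<0$, and $x_0=0$. Then

$$y_k=Du_k+\sum_{j\ge1}\Theta_jv_{k-j}+e_k,\qquad \Theta_j=C\tilde A^{j-1}\begin{bmatrix}\tilde B&K\end{bmatrix}. \tag{2}$$

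A dither $w_k$ is added to the input. The vectors $\xi_k=(w_k,e_k)$ are independent zero-mean Gaussian, with covariance $\Sigma_\xi=\operatorname{diag}(\Sigma_w,\Sigma_e)\succ0$.

### 2.2 Notation and definitions

For window lengths $p,f\ge1$, define the stacked vectors

$$z_k=(v_{k-p},\dots,v_{k-1}),\qquad \underline v_k=(v_k,\dots,v_{k+f-1}),\qquad \psi_k=(z_k,\underline v_k).$$

The matrices $E^\top$ and $E_f^\top$ extract $u_k$ from $v_k$ and from $\underline v_k$. The cost weights are $Q,R\succ0$, with $\Lambda=\operatorname{diag}(R,Q)$ and $\Lambda_f=I_f\otimes\Lambda$. Gains and gradients carry the Frobenius norm, and other matrices the spectral norm.

A matrix $\Sigma\succ0$, partitioned in the same way as $\psi_k$, defines a regression matrix and a residual covariance:

$$\Sigma=\begin{bmatrix}\Sigma_z&\Sigma_{zv}\\ \Sigma_{vz}&\Sigma_v\end{bmatrix},\qquad \Pi=\Sigma_{vz}\Sigma_z^{-1},\qquad S=\Sigma_v-\Pi\Sigma_{zv}.$$

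### 2.3 The closed-loop equations

A gain $F=[F^{(p)}\ \cdots\ F^{(1)}]$ defines the controller $u_k=Fz_k+w_k$. With $\zeta$ the backward shift and $F^{(j)}=0$ for $j>p$, the loop is

$$P_F(\zeta)v=\xi,\qquad P_F(\zeta)=\begin{bmatrix}I&0\\-D&I\end{bmatrix}-\sum_{j\ge1}\begin{bmatrix}F^{(j)}\\ \Theta_j\end{bmatrix}\zeta^j. \tag{3}$$

We call $F$ *stabilizing* if $\det P_F(\zeta)\neq0$ for $|\zeta|\le1$. This is internal stability, because the reversed closed-loop characteristic polynomial is $\det(I-\zeta\tilde A)\det P_F(\zeta)$.

For stabilizing $F$, write $T_F=P_F^{-1}=\sum_{j\ge0}T_j\zeta^j$ and $G_j=T_jE$. For the stationary process $v=T_F\xi$, driven by two-sided noise, define

$$J(F)=\mathbb E[v_0^\top\Lambda v_0],\qquad \Sigma(F)=\mathbb E[\psi_0\psi_0^\top].$$

The *natural gradient* of the cost is

$$\nabla^{\rm n}J(F)=\Sigma_w\,\nabla J(F)\,\Sigma_z(F)^{-1}. \tag{4}$$

The benchmark $J^\star$ is the cost of the oracle $u_k=F^\star x_k+w_k$, where $F^\star$ is the stabilizing Riccati gain. This gain exists whenever the plant can be stabilized, since $R\succ0$ and $(A,C)$ is detectable. The usual completion of squares gives $J^\star\le J(F)$ for every stabilizing $F$.

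### 2.4 Receding horizon control problem formulation

Let $N$ be the number of data columns and $\bar N=N+p+f-1$. For $t\ge\bar N$, the last $\bar N$ samples form the block-Hankel matrix

$$H_t=\begin{bmatrix}Z_t\\V_t\end{bmatrix}=\frac1{\sqrt N}\begin{bmatrix}\psi_{t-f-N+1}&\cdots&\psi_{t-f}\end{bmatrix},\qquad \hat\Sigma_t=H_tH_t^\top .$$

Regularized DeePC solves

$$\min_g\ (V_tg)^\top\Lambda_f(V_tg)+\lambda\|g\|^2\quad\text{s.t.}\quad Z_tg=z_t, \tag{5}$$

and applies $u_t=E_f^\top V_tg+w_t$. With unscaled Hankel matrices the weight would be $\lambda N$. If $H_t$ has full row rank, the input has the form $u_t=F_tz_t+w_t$. Otherwise the previous gain is kept.

An initial gain $F_0$ acts before time $\bar N$, and we set $F_s=F_0$ for all $s<\bar N$.

## 3. Retraining as a natural gradient step

### 3.1 Fundamental idea: the regularizer remembers the controller

The penalty in (5) is the squared Mahalanobis norm of the planned trajectory under the data covariance. For closed-loop data it charges both for favourable noise and for departures from the controller in the data. When $\lambda$ is large, the plan therefore stays near the trajectory that this controller would produce.

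The first-order correction to the first input involves only the covariance between the dither and later signals. That covariance is the closed-loop impulse response, which is what the gradient of $J$ requires. No open-loop predictor is needed.

### 3.2 Assumptions

**Assumption 1.** The initial gain $F_0$ is stabilizing.

For a stable plant, $F_0=0$ qualifies. No relation between $p$ and the plant order is imposed.

Constants in $O(\cdot)$ depend only on the plant, $\Lambda$, $\Sigma_\xi$, $p$ and $F_0$. In particular, they do not depend on $\lambda\ge1$, $f$, $N$ or time. The symbol $\kappa_0$ denotes a constant, possibly enlarged from line to line, that depends only on the plant, $\Lambda$, $\Sigma_\xi$ and $J(F_0)$, and not on $p$.

Let $\mathcal C_\gamma$ be the set of stabilizing gains with $J\le\gamma$, and let $\mathcal C=\mathcal C_{J(F_0)+1}$.

**Lemma 1.** *Under Assumption 1:*

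*(a) On $\mathcal C$, $\ \sum_j\|T_j\|^2\le\kappa_0$ and $\sum_j\|F^{(j)}\|\le e^{\kappa_0\sqrt p}$.*

*(b) The stabilizing gains form an open set on which $J$ and $\nabla^{\rm n}J$ are smooth. The set $\mathcal C_\gamma$ is compact for $\gamma\le J(F_0)+1$.*

*(c) There are $\mu\in(0,1)$ and $\kappa_\Sigma\ge1$, independent of $f$, such that for $F,F'\in\mathcal C$,*

$$\|T_j\|=O(\mu^j),\qquad \kappa_\Sigma^{-1}I\preceq\Sigma(F)\preceq\kappa_\Sigma I,\qquad \|\Sigma(F)-\Sigma(F')\|=O(\|F-F'\|).$$

*Proof:* (a) The first bound, even in the Frobenius norm, follows from $J=\sum_j\operatorname{tr}(T_j^\top\Lambda T_j\Sigma_\xi)$.

The function $\phi=\log|\det T_F|$ is harmonic near the closed unit disc, and $\phi(0)=0$. On the circle its positive part is at most $m\|T_F\|^2$. The mean of $|\phi|$ there is thus at most $\kappa_0$, and the Poisson formula gives $|\phi(\zeta)|\le\kappa_0/(1-|\zeta|)$. Cauchy–Schwarz gives $\|T_F(\zeta)\|\le\kappa_0(1-|\zeta|)^{-1/2}$. Hence

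$$\|P_F(\zeta)\|\le\frac{\|T_F(\zeta)\|^{m-1}}{|\det T_F(\zeta)|}\le e^{\kappa_0/(1-|\zeta|)}.$$

Cauchy's estimate on the circle of radius $1-1/(2\sqrt p)$ bounds each $F^{(j)}$, $j\le p$, by $e^{\kappa_0\sqrt p}$. Summation over $j$ gives the second bound.

(b) Openness and smoothness follow by writing $J$ and $\Sigma(F)$ as integrals over the circle. By (a), $\mathcal C_\gamma$ is bounded. Let $F$ be a limit of its elements. Hurwitz's theorem excludes zeros of $\det P_F$ in the open disc. By Fatou's lemma $T_F$ is square integrable on the circle, which excludes zeros there. So $F$ is stabilizing, and $J(F)\le\gamma$ by continuity.

(c) By compactness, $T_F$ is analytic and uniformly bounded on one disc of radius greater than one, for all $F\in\mathcal C$. This gives the decay of $T_j$. The matrix $\Sigma(F)$ is block Toeplitz and is generated by the spectral density $T_F\Sigma_\xi T_F^*$. That density is uniformly bounded above and below. It is also uniformly Lipschitz in $F$, because $T_F-T_{F'}=T_F(P_{F'}-P_F)T_{F'}$. These bounds pass to Toeplitz matrices of every size. $\square$

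### 3.3 The DeePC gain

The covariance form of the regularizer used next is well known; compare Mattsson and Schön (2023) and Sasfi et al. (2025). Define $\mathcal K=\{\Sigma:(2\kappa_\Sigma)^{-1}I\preceq\Sigma\preceq2\kappa_\Sigma I\}$.

**Lemma 2.** *If $\hat\Sigma_t\succ0$, then $F_t=\mathcal F_\lambda(\hat\Sigma_t)$, where*

$$\mathcal F_\lambda(\Sigma)=E_f^\top(I+\lambda^{-1}S\Lambda_f)^{-1}\Pi. \tag{6}$$

*Put $\mathcal R(\Sigma)=E_f^\top\Pi$ and $\mathcal G(\Sigma)=E_f^\top S\Lambda_f\Pi$. On $\mathcal K$, the maps $\mathcal F_\lambda$ and $\mathcal G$ have Lipschitz constants $O(1)$, and*

$$\mathcal F_\lambda=\mathcal R-\lambda^{-1}\mathcal G+O(\lambda^{-2}). \tag{7}$$

*Proof:* The smallest value of $\|g\|^2$ subject to $H_tg=(z,\underline v)$ is

$$z^\top\Sigma_z^{-1}z+(\underline v-\Pi z)^\top S^{-1}(\underline v-\Pi z),$$

with all blocks taken from $\hat\Sigma_t$. Problem (5) is therefore solved by $\Lambda_f\underline v+\lambda S^{-1}(\underline v-\Pi z_t)=0$, which gives (6).

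On $\mathcal K$, both $\Pi$ and $S$ are bounded and Lipschitz, uniformly in $f$. Moreover,

$$(I+\lambda^{-1}S\Lambda_f)^{-1}=\Lambda_f^{-1/2}\big(I+\lambda^{-1}\Lambda_f^{1/2}S\Lambda_f^{1/2}\big)^{-1}\Lambda_f^{1/2}=O(1).$$

The Lipschitz bounds follow. So does (7), on using $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$. $\square$

### 3.4 Data from several controllers

A sliding window contains data from many gains. The next lemma allows for this and provides Contribution 1.

**Lemma 3.** *Let $\tilde F\in\mathcal C$, and let $F_s\in\mathcal C$, $s\in W$, be $N$ gains with mean $\bar F$ and $\|F_s-\tilde F\|\le d$. Suppose that $\lambda^2\ge2\kappa_\Sigma$ and that the symmetric matrix $\hat\Sigma$ lies within $\lambda^{-2}$ of $\bar\Sigma=\frac1N\sum_{s\in W}\Sigma(F_s)$. Then $\hat\Sigma\in\mathcal K$ and*

$$\mathcal F_\lambda(\hat\Sigma)=\bar F-\frac1{2\lambda}\nabla^{\rm n}J(\tilde F)+O\Big(d^2+\frac1{\lambda^2}+\frac{\mu^f}\lambda\Big). \tag{8}$$

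*Proof:* First consider the stationary loop of a single gain $F\in\mathcal C$. A perturbation $\Delta$ of $F$ changes $v_0$ by $\sum_jG_j\Delta z_{-j}$ to first order. By stationarity,

$$\nabla J(F)=2\,\mathbb E[\chi z_0^\top],\qquad \chi=\sum_{j\ge0}G_j^\top\Lambda v_j. \tag{9}$$

The residual of regressing $u_0$ on $z_0$ is $w_0$, which is independent of $z_0$. Hence

$$E_f^\top S=\mathbb E[w_0\underline v_0^\top]=\Sigma_w\begin{bmatrix}G_0^\top&\cdots&G_{f-1}^\top\end{bmatrix}.$$

Together with (9) and Lemma 1(c), this gives

$$\mathcal G(\Sigma(F))=\Sigma_w\sum_{j<f}G_j^\top\Lambda\,\mathbb E[v_jz_0^\top]\,\Sigma_z^{-1}=\tfrac12\nabla^{\rm n}J(F)+O(\mu^f). \tag{10}$$

Now consider the mixture. Under $F_s$ we have $\mathbb E[u_0z_0^\top]=F_s\Sigma_z(F_s)$. Since the differences $F_s-\bar F$ sum to zero,

$$\mathcal R(\bar\Sigma)-\bar F=\frac1N\sum_{s\in W}(F_s-\bar F)\big(\Sigma_z(F_s)-\Sigma_z(\tilde F)\big)\bar\Sigma_z^{-1}=O(d^2).$$

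Lemmas 1 and 2 give $\hat\Sigma\in\mathcal K$, as well as $\mathcal G(\bar\Sigma)=\mathcal G(\Sigma(\tilde F))+O(d)$ and $\mathcal F_\lambda(\hat\Sigma)=\mathcal F_\lambda(\bar\Sigma)+O(\lambda^{-2})$. Substitute these relations and (10) into (7), and use $2d/\lambda\le d^2+\lambda^{-2}$. $\square$

**Remark 1.** The proof never requires $z_k$ to determine the state. It also leaves the closed-loop correlation in place: $\mathbb E[u_{k+1}e_k^\top]\ne0$ whenever $F$ feeds back the latest output.

## 4. Fully adaptive DeePC

Two further ingredients are needed. One relates the sample covariance to the gains in the window. The other relates the gradient to the distance from $J^\star$.

### 4.1 Sample covariances under slowly varying gains

Fix a final time $t_{\max}\ge\bar N$ and $\delta\in(0,\frac12)$. Put

$$L=\log(t_{\max}/\delta),\qquad M=\lfloor\sqrt N\rfloor,$$

and suppose that $L\le M$ and $p+f\le M$. Constants in $O(\cdot)$ are independent of $t_{\max}$ and $\delta$.

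Let $\Omega$ be the event that

$$\|\xi_k\|^2\le\kappa_\xi L,\qquad \Big\|\frac1M\sum_{i=0}^{M-1}\xi_{a+i}\xi_{b+i}^\top-\mathbf 1_{a=b}\Sigma_\xi\Big\|\le\kappa_\xi\sqrt{L/M} \tag{11}$$

for all $k,a,b$ for which the indices lie in $[0,t_{\max}]$.

For a standard Gaussian vector $X$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr\big(|X^\top YX-\operatorname{tr}Y|>x\big)\le2\exp\big(-c\min\{x^2/\|Y\|_F^2,\ x/\|Y\|\}\big),$$

with a universal constant $c>0$. Each entry of the average in (11) is such a quadratic form, with $\|Y\|$ and $\|Y\|_F^2$ both $O(1/M)$. A union bound, with Gaussian tails for the first condition, gives $\Pr(\Omega)\ge1-\delta$ for some $\kappa_\xi=O(1)$. All remaining arguments are deterministic on $\Omega$.

**Lemma 4.** *Let $\Omega$ hold and $\bar N\le t\le t_{\max}$. Suppose that for all $s<t$ we have $F_s\in\mathcal C$ and $\|v_s\|=O(\sqrt L)$, and that $\|F_s-F_{s-1}\|=O(fL/N)$ unless $s=\bar N$. Then*

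$$\hat\Sigma_t=\frac1N\sum_{s=t-N}^{t-1}\Sigma(F_s)+O\big(f^2L^2N^{-1/4}\big). \tag{12}$$

*Proof:* For any $F\in\mathcal C$, with impulse response $T_j$, the actual loop satisfies

$$v_s=\sum_{j\ge0}T_j\big(\xi_{s-j}+E(F_{s-j}-F)z_{s-j}\big). \tag{13}$$

Split the column indices of $H_t$ into blocks $\{a,\dots,a+M-1\}$ and a remainder. Call a block regular if $[a-2M,a+2M]$ lies in $[0,t-1]$ and does not contain $\bar N$. Only $O(M)$ columns lie outside regular blocks. Since $\|\psi_s\|^2=O(fL)$, they contribute $O(fLM/N)$ to the error.

For a regular block, take $F=F_a$ in (13). On $[a-2M,a+2M]$ the gains are within $O(fLM/N)$ of $F_a$. Hence, for $s\in[a-M,a+2M]$,

$$v_s=\sum_{j=0}^MT_j\xi_{s-j}+O\big(fL^{3/2}M/N+\mu^M\sqrt L\big).$$

Insert this into $\frac1M\sum_{s=a}^{a+M-1}\psi_s\psi_s^\top$ and apply (11). Each $m\times m$ block then differs from the corresponding block of $\Sigma(F_a)$ by

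$$O\big(\sqrt{L/M}+fL^2M/N+\mu^ML\big)=O\big(fL^2N^{-1/4}\big).$$

The spectral norm of the whole error is at most $p+f$ times this bound.

Replacing $\Sigma(F_a)$ by the average of $\Sigma(F_s)$ over the block costs $O(fLM/N)$. Shifting the column indices to $[t-N,t-1]$ costs $O(f/N)$. Averaging over the blocks proves (12). $\square$

### 4.2 Small gradients and the LQG cost

Gradient methods over input-output histories are studied by Sadamoto and Tanaka (2025), and by Fallah et al. (2025), who prove gradient dominance for a restricted parameterization. We need an auxiliary estimate of that kind for unrestricted gains $F$, and include a proof.

**Lemma 5.** *For $F\in\mathcal C$,*

$$J(F)-J^\star\le e^{\kappa_0\sqrt p}\Big(\operatorname{tr}\big(\nabla J\,\Sigma_z^{-1}\nabla J^\top\big)+\|\tilde A^p\|^2\Big). \tag{14}$$

*Proof:* Write $\|\cdot\|_2$ for the root mean square. Let $v$ and $v^\star$ be the stationary processes under $F$ and under the oracle, driven by the same noise. Then $P_Fv^\star=\xi+E\nu$, where $\nu_k=F^\star x_k^\star-Fz_k^\star$ depends only on noise before time $k$.

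The difference $\Delta=v^\star-v$ thus satisfies $\Delta_k=\sum_jG_j\nu_{k-j}$ and $\nu=E^\top P_F\Delta$. By Lemma 1(a), $\|\nu_0\|_2\le e^{\kappa_0\sqrt p}\|\Delta_0\|_2$.

Take $\chi$ from (9) and let $\hat\chi=\mathbb E[\chi\mid\xi_k,\,k<0]$. Expanding the cost of $v+\Delta$ gives

$$J(F)-J^\star=-2\,\mathbb E[\hat\chi^\top\nu_0]-\mathbb E[\Delta_0^\top\Lambda\Delta_0]\le e^{\kappa_0\sqrt p}\|\hat\chi\|_2^2. \tag{15}$$

By (9), the projection of $\hat\chi$ on the linear functions of $z_0$ has mean square $\frac14\operatorname{tr}(\nabla J\,\Sigma_z^{-1}\nabla J^\top)$. It remains to bound the distance from $\hat\chi$ to that space.

Take conditional expectations in (3) at times $k\ge0$, and move all samples with negative index to the right-hand side. The sequence $\mathbb E[v_k\mid\xi_j,\,j<0]$, $k\ge0$, is then the response of $T_F$ to a forcing with two parts. The first part is linear in $z_0$. The second collects the samples before time $-p$, and by (2) it equals $(0,\,C\tilde A^{k}\tilde A^px_{-p})$.

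The $\ell^1$ norm of the second part is at most $\kappa_0\|\tilde A^px_{-p}\|$. By Lemma 1(a), Young's inequality and Cauchy–Schwarz, its contribution to $\hat\chi$ obeys a bound of the same form. Finally, $x_{-p}$ is the output of a fixed stable filter of $v$, so $\|x_{-p}\|_2\le\kappa_0$. The distance is therefore at most $\kappa_0\|\tilde A^p\|$, and (15) yields (14). $\square$

### 4.3 Stability and performance

Let $\Phi$ be the natural gradient flow,

$$\dot\Phi=-\nabla^{\rm n}J(\Phi),\qquad\Phi(0)=F_0.$$

On $\mathcal C$, the inner product $\langle\nabla J,\nabla^{\rm n}J\rangle$ is at least a positive constant times $\|\nabla J\|^2$. By Lemma 1(b), the flow therefore exists for all time, and $J(\Phi(\tau))$ decreases to a critical value $J_\infty$ of $J$. Define

$$\varepsilon=\frac1\lambda+\mu^f,\qquad h=\frac1{\lambda(N+1)},\qquad\tau_t=h\,(t-\bar N).$$

The following theorem provides Contributions 2 and 3.

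**Theorem 1.** *Consider the plant of Section 2.1 under Assumption 1, controlled by (5). There is a constant $\kappa$, depending only on the plant, $\Lambda$, $\Sigma_\xi$, $p$ and $F_0$, with the following property. Let $\delta\in(0,\frac12)$, $t_{\max}\ge\bar N$, $L=\log(t_{\max}/\delta)$ and*

$$\lambda\ge\kappa,\qquad f\ge\kappa,\qquad N\ge(\kappa\lambda fL)^8. \tag{16}$$

*With probability at least $1-\delta$, the following statements hold for all $\bar N\le t\le t_{\max}$.*

*(i) Stability and excitation. The gain $F_t$ is stabilizing, with $J(F_t)\le J(F_0)+1$. Moreover, $\hat\Sigma_t\succeq\kappa^{-1}I$, $\|v_t\|\le\kappa\sqrt L$, and*

$$\Big|\frac1N\sum_{s=t-N}^{t-1}\big(v_s^\top\Lambda v_s-J(F_s)\big)\Big|\le\frac\kappa{\lambda^2}.$$

*(ii) Natural gradient descent. We have $\|F_t-\Phi(\tau_t)\|\le\kappa\varepsilon e^{\kappa\tau_t}$. For every $\beta>0$ there are also $\varepsilon_\beta,\tau_\beta>0$, independent of $\lambda,f,N,t_{\max},\delta$, such that*

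$$J(F_t)\le J_\infty+\beta\qquad\text{whenever }\varepsilon\le\varepsilon_\beta\text{ and }\tau_t\ge\tau_\beta.$$

*(iii) Distance from the oracle. With $\kappa_0$ independent of $p$,*

$$J(F_t)-J^\star\le2e^{-\tau_t/\kappa}\big(J(F_0)-J^\star\big)+\kappa\varepsilon^2+e^{\kappa_0\sqrt p}\|\tilde A^p\|^2. \tag{17}$$

*Proof:* For large $\kappa$, (16) implies $L\le M$ and $p+f\le M$. We work on $\Omega$. The constant $\kappa$ is chosen last, so that $\varepsilon$ and $1/N$ are as small as required.

*Step 1: a weighted mean of the gains.* Define

$$\bar F_t=\frac1N\sum_{j=1}^NF_{t-j},\qquad\tilde F_t=\sum_{j=1}^N\omega_jF_{t-j},\qquad\omega_j=\frac{2(N+1-j)}{N(N+1)}.$$

Direct calculation gives $\sum_j\omega_j=1$ and

$$\tilde F_{t+1}-\tilde F_t=\frac2{N+1}(F_t-\bar F_t),\qquad\sum_{j=1}^N\Big|\omega_j-\frac1N\Big|\le\frac12. \tag{18}$$

The triangular weights thus turn the delayed dependence on the window into a one-step recursion.

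*Step 2: the induction hypothesis.* By Sard's theorem, $J$ has a regular value $\gamma\in(J(F_0),J(F_0)+1)$. By compactness there is $b>0$ with two properties: $\|\nabla J\|\ge b$ wherever $\gamma-b\le J\le\gamma$, and the $b$-neighbourhood of $\mathcal C_\gamma$ lies in $\mathcal C$. Put

$$\eta=\frac1\lambda\Big(1+\frac12\max_{\mathcal C}\|\nabla^{\rm n}J\|\Big),\qquad\kappa_v=2\sqrt{\kappa_\xi}\,\sup_{\mathcal C}\sum_j\|T_j\|,$$

and take $\lambda$ large enough that $6\eta\le b$.

The hypothesis at time $t$ is that $\tilde F_s\in\mathcal C_\gamma$ for $s\le t$, that $\hat\Sigma_s\in\mathcal K$ for $\bar N\le s<t$, and that

$$\|F_s-\bar F_s\|\le\eta,\qquad\|F_s-\tilde F_s\|\le4\eta,\qquad\|v_s\|\le\kappa_v\sqrt L\qquad(s<t). \tag{19}$$

It holds at $t=\bar N$. Indeed, all earlier gains equal $F_0$, and (13) with $F=F_0$ bounds the signals. Assume that it holds at some $t\in[\bar N,t_{\max}]$.

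*Step 3: the next gain.* All earlier gains lie in $\mathcal C$. By (18) and (19), $\tilde F$ moves by at most $2\eta/(N+1)$ per step, so

$$\|F_s-\tilde F_t\|\le6\eta\qquad(t-N\le s<t). \tag{20}$$

Consecutive matrices $\hat\Sigma_s$ differ by $O(fL/N)$. Lemma 2 then gives $\|F_s-F_{s-1}\|=O(fL/N)$ for $\bar N<s<t$.

Lemma 4 therefore applies, and by (16) its error is at most $\lambda^{-2}$ once $\kappa$ is large. Lemma 3 with $d=6\eta$ gives $\hat\Sigma_t\in\mathcal K$ and

$$F_t-\bar F_t=-\frac1{2\lambda}\big(\nabla^{\rm n}J(\tilde F_t)+O(\varepsilon)\big). \tag{21}$$

For small $\varepsilon$ this implies $\|F_t-\bar F_t\|\le\eta$. By (18) and (20),

$$\|\bar F_t-\tilde F_t\|=\Big\|\sum_j\Big(\frac1N-\omega_j\Big)(F_{t-j}-\tilde F_t)\Big\|\le3\eta.$$

Hence $\|F_t-\tilde F_t\|\le4\eta$.

*Step 4: the next sample.* Apply (13) with $F=\tilde F_t$. The gain differences are at most $6\eta$ for $j\le N$ and are $O(1)$ for $j>N$. Every $z_{t-j}$ consists of samples before time $t$. Thus

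$$\|v_t\|\le\tfrac12\kappa_v\sqrt L+O(\eta+\mu^N)\sqrt L\le\kappa_v\sqrt L .$$

*Step 5: descent.* Equations (18) and (21) give

$$\tilde F_{t+1}=\tilde F_t-h\big(\nabla^{\rm n}J(\tilde F_t)+O(\varepsilon)\big). \tag{22}$$

The segment from $\tilde F_t$ to $\tilde F_{t+1}$ lies in $\mathcal C$, where the Hessian of $J$ is bounded. Taylor's formula and Young's inequality give, for small $h$,

$$J(\tilde F_{t+1})\le J(\tilde F_t)-c_1h\|\nabla J(\tilde F_t)\|^2+c_2h\varepsilon^2, \tag{23}$$

with positive constants $c_1,c_2$ that have the same dependence as those in $O(\cdot)$.

Take $\varepsilon$ so small that $c_2\varepsilon^2\le\min\{c_1b^2,b\}$. If $J(\tilde F_t)\ge\gamma-b$, the cost does not increase. Otherwise it increases by at most $b$. In both cases $\tilde F_{t+1}\in\mathcal C_\gamma$, which closes the induction.

*Step 6: statements (i) and (ii).* The induction gives the first claims of (i). For the realized cost, multiply the diagonal block of (12) that corresponds to $v_s$ by $\Lambda$ and take the trace. Shifting the summation range costs $O(fL/N)$.

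The field $\nabla^{\rm n}J$ is Lipschitz on the compact set $\mathcal C$, and $h\le\varepsilon$. The discrete Gronwall inequality applied to (22) bounds $\|\tilde F_t-\Phi(\tau_t)\|$ by $O(\varepsilon)e^{O(\tau_t)}$. Adding $4\eta$ gives the first claim of (ii).

For the second claim, choose a regular value $\gamma'\in(J_\infty,\min\{\gamma,J_\infty+\beta/2\})$, and then $\tau_\beta$ such that $J(\Phi(\tau_\beta))<\gamma'$. For small $\varepsilon$, the Gronwall bound places $\tilde F_t$ in $\mathcal C_{\gamma'}$ at the first time with $\tau_t\ge\tau_\beta$. Step 5, applied at level $\gamma'$, keeps it there. Thus $J(F_t)\le\gamma'+O(\eta)\le J_\infty+\beta$.

*Step 7: statement (iii).* Let $\varrho=e^{\kappa_0\sqrt p}\|\tilde A^p\|^2$ be the last term of (14), and let $a_t=J(\tilde F_t)-J^\star-\varrho$. Lemma 5 and (23) give

$$a_{t+1}\le(1-c_3h)a_t+c_2h\varepsilon^2$$

for some constant $c_3\in(0,1]$. Therefore

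$$J(\tilde F_t)-J^\star\le e^{-c_3\tau_t}\big(J(F_0)-J^\star\big)+O(\varepsilon^2)+\varrho .$$

A gradient step with a small fixed step size from a point of $\mathcal C_\gamma$ stays in $\mathcal C$ and cannot take the cost below $J^\star$. Hence $\|\nabla J\|^2=O(J-J^\star)$ on $\mathcal C_\gamma$. Since $\|F_t-\tilde F_t\|\le4\eta$, Taylor's formula gives

$$J(F_t)-J^\star\le2\big(J(\tilde F_t)-J^\star\big)+O(\eta^2).$$

Enlarging $\kappa_0$ proves (17). $\square$

**Remark 2.** Padding $F_0$ with zeros increases $p$ without changing $J(F_0)$. The last term of (17) then tends to zero exponentially, and it vanishes if $\tilde A^p=0$. Any accuracy can thus be reached by choosing first $p$, then $\lambda$ and $f$, and then $N$. For short past windows, (ii) still applies, but $J_\infty$ need not be a global minimum.

**Remark 3.** Condition (16) admits $t_{\max}=\delta\exp\big(N^{1/8}/(\kappa\lambda f)\big)$. Nothing is claimed for infinite time with a fixed window. The exponent and the constants have not been optimized. The transient in (17) lasts on the order of $\lambda$ data windows, so a higher accuracy slows adaptation.

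**Remark 4.** Neither the dither nor the lower bound on $\lambda$ can simply be dropped. Without dither, every data column satisfies $u_s=F_0z_s$, so (5) can only return $F_0z_t$. For fixed $\Sigma\succ0$, (6) shows that $\mathcal F_\lambda(\Sigma)\to0$ as $\lambda\to0$, and a sufficiently small gain cannot stabilize a plant with a pole outside the unit circle.

## 5. Comparison with DeePC with IVs and CL-DeePC

This section provides Contribution 4. The two competing methods are examined under *exact retraining*: each new gain is computed from the covariance $\Sigma(F)$ of the previous stabilizing gain. This is batch-wise adaptation with unlimited data. Both plants are scalar, with $Q=1$, $R>0$, and variances $\sigma_w^2,\sigma_e^2>0$.

### 5.1 DeePC with IVs has no stabilizing fixed point

With the IVs of van Wingerden et al. (2022), DeePC equals Subspace Predictive Control. It minimizes the predicted cost, using the regression of future outputs on past data and future inputs as its predictor.

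**Proposition 1.** *Consider $y_k=ay_{k-1}+u_k+e_k$ with $a>(1+\sqrt5)/2$, and put $\theta=\sigma_e^2/\sigma_w^2$. Let $p\ge1$, $f\ge3$ and*

$$a^{2f-6}\ge\frac{1+1/R}{\theta^2(a-1)^2(a^2-a-1)}. \tag{24}$$

*From any stabilizing gain, exact retraining of DeePC with these IVs produces a non-stabilizing gain within $p+1$ rounds.*

*Proof:* The data are Gaussian, so the regression is the conditional mode. It minimizes $\sum_{k=0}^{f-1}(e_k^2+\theta w_k^2)$ over $y_0,\dots,y_{f-1}$, where $e_k$ and $w_k$ are expressed through the plant and controller equations.

The term $w_0$ does not involve these outputs. Consequently, if the old gain uses lags up to $j$, the new gain uses only $y_{-1}$ and lags up to $j-1$. If no gain fails earlier, then after $p$ rounds the controller is $u_k=\varphi y_{k-1}+w_k$ with $|a+\varphi|<1$.

Put $\alpha=a-\theta\varphi\ge a+\theta(a-1)$. The predictor is then determined by

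$$(1+a^2+\theta\varphi^2)y_k-ay_{k-1}-ay_{k+1}=u_k-\alpha u_{k+1}\quad(0\le k\le f-2),\qquad y_{f-1}-ay_{f-2}=u_{f-1}.$$

Set $y_{-1}=1$. These equations involve $y_{-1}$ and $u_0$ only through $a+u_0$. After minimizing over the later inputs, the predicted cost is $Ru_0^2+\pi(a+u_0)^2$ for some $\pi\ge0$. The new gain is therefore $\varphi'=-a\pi/(R+\pi)$, and the minimal predicted cost is $Ra|\varphi'|$.

One feasible plan is $y_0=\dots=y_{f-2}=0$ with

$$u_0=-\frac a{\alpha^2},\qquad u_k=\frac{a(\alpha^2-1)}{\alpha^{k+2}}\quad(1\le k\le f-2),\qquad y_{f-1}=u_{f-1}=\frac{u_{f-2}}{\alpha-a}.$$

Here $\sum_{k\le f-2}u_k^2\le a^2/\alpha^2\le1$ and $u_{f-2}\le a^{3-f}$. By (24),

$$Ra|\varphi'|\le R+\frac{(1+R)a^{6-2f}}{\theta^2(a-1)^2}\le Ra(a-1).$$

Thus $a+\varphi'\ge1$, and the new gain is not stabilizing. $\square$

Condition (24) only requires a horizon logarithmic in the signal-to-noise ratio $1/\theta$. Closed-loop bias can therefore destroy stability at an arbitrarily low noise level. For this plant $\tilde A=0$, so under (16) the regularized scheme approaches $J^\star$ up to $O(\varepsilon^2)$.

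### 5.2 A past window shorter than the plant lag

Direct methods are often argued to tolerate a wrong model class better than indirect ones (Dörfler et al., 2023). The next example makes this precise for adaptive operation. CL-DeePC is taken as in Dinkla et al. (2024, Section 4): it regresses $y_k$ on $(z_k,u_k)$ and applies that predictor sequentially.

**Proposition 2.** *Consider $y_k=ay_{k-3}+u_{k-2}+e_k$ with $p=1$, and put $\sigma^2=\sigma_e^2+\sigma_w^2$. Let $F_0$ be any stabilizing gain of the form $u_k=\varphi y_{k-1}+w_k$.*

*(a) For every $f$, exact retraining of CL-DeePC returns the zero gain. For $|a|\ge1$ this gain is not stabilizing. For $|a|<1$ it is a fixed point, with cost $\sigma^2/(1-a^2)+R\sigma_w^2$.*

*(b) The natural gradient flow from $F_0$ satisfies $J_\infty\le(1+Ra^2)\sigma^2+R\sigma_w^2$.*

*Proof:* Under such a gain, $y_k=(a+\varphi)y_{k-3}+w_{k-2}+e_k$. The stationary loop splits into three independent loops. Loop $i$ contains $y_k,e_k$ for $k\equiv i$ and $u_k,w_k$ for $k\equiv i+1\pmod 3$. The cost is

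$$J(\varphi)=\frac{(1+R\varphi^2)\,\sigma^2}{1-(a+\varphi)^2}+R\sigma_w^2 .$$

(a) The output $y_k$ is independent of $(u_{k-1},y_{k-1},u_k)$. The one-step predictor is therefore zero, and so is the optimal input. The remaining claims follow by setting $\varphi=0$.

(b) The variables $y_{-1}$ and $\chi$ belong to the loop of $w_0$, whereas $u_{-1}$ does not. Thus $\Sigma_z$ is diagonal, and by (9) the component of $\nabla J$ that corresponds to $u_{-1}$ vanishes. The flow remains among gains of the stated form, so $J_\infty$ is a critical value of $J(\varphi)$.

Write the fraction above as $n(\varphi)/d(\varphi)$, with $n$ convex and $d$ concave, both positive. At a critical point where it has value $c$, the convex function $n-cd$ has value and derivative zero. That function is then nonnegative, so the point is a global minimum. Hence $J_\infty\le J(-a)$. $\square$

By Theorem 1(ii), regularized DeePC with $p=1$ comes arbitrarily close to this bound for sufficiently large $\lambda$, $f$ and $N$. The ratio between the costs in (a) and (b) is unbounded as $a\uparrow1$. CL-DeePC has the correct model class once $p\ge3$, so the example does not conflict with its consistency.

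## 6. Conclusion

With a large quadratic regularization weight, retraining DeePC on its own data performs natural gradient descent on the true cost, up to a controlled error. For linear plants with Gaussian noise, a dither and a stabilizing initial controller, this yields high-probability guarantees on stability, excitation and performance when the horizon and data window are large enough. The guarantees require neither IVs nor a consistent predictor. They cover past windows below the plant lag, and they approach the dithered LQG cost as the past window, the horizon and the weight grow.

The examples show that the two IV-based schemes do not share this property in general. Constraints, reference tracking, and a schedule for $\lambda$ that balances speed against accuracy remain open.
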